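# Optimal stopping of semi-Markov random walks and the Alt–Phillips free boundary problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the diffusive scaling limit of optimal stopping for semi-Markov processes whose embedded chain is the simple random walk on $\mathbb Z^d$, with sojourn times independent of the next step. The sojourn laws are either all equal ($d\ge1$) or form an i.i.d. environment ($d\ge2$). The costs are nonnegative, bounded and uniformly continuous, and either the discount rate is positive or the running cost is bounded away from zero. If an explicit one-site quantity has a nondegenerate limit, then the value functions converge, in mean over the environment, to the unique solution of an obstacle problem with a concave absorption term. For the continuous-time random walk and Bouchaud's trap model with tail index $\alpha\in(0,1)$, this is not the classical obstacle problem. Where the terminal cost is harmonic and waiting is costly, the gain from continuing solves an Alt–Phillips equation $\Delta w=a(x,w)w^{1-\alpha}$, and smooth fit has order $2/\alpha$. Under further conditions we also obtain the limits of the optimal stopping sets. For equal sojourn laws with a convergent clock and positive discount rate, stopping only at jump epochs is asymptotically optimal for all costs if and only if the limiting clock has no jumps. An explicitly solvable example closes the paper.

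## 1 Introduction

Optimal stopping is the probabilistic side of the obstacle problem. For Brownian motion, the value function solves a linear equation in the continuation region and typically leaves the terminal cost quadratically at the free boundary, see [22]. The same picture describes random walks on large scales. Lamberton & Pagès [18] and Coquet & Toldo [11] gave conditions under which the values converge together with the processes; Barles & Souganidis [2] gave an analytic approach through monotone schemes.

Semi-Markov processes (SMPs) allow arbitrary sojourn laws. Boshuizen & Gouweleeuw [5] studied their optimal stopping by dynamic programming; Gugerli [16] obtained a one-jump recursion for the larger class of piecewise deterministic processes; Chen, Guo & Liao [9] reduced discounted stopping at jump epochs to a semi-Markov decision process and proved that a hitting time is optimal. These results concern a fixed process. They leave open whether general sojourn laws produce stopping problems of a new kind, and what is lost by stopping only at jump epochs. In the optimality equation of [9], the sojourn laws appear only through their Laplace transforms at the discount rate.

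For the processes themselves, heavy tails are known to change the large-scale behaviour. Meerschaert & Scheffler [20] showed that continuous-time random walks with heavy-tailed sojourns converge to processes time-changed by an inverse stable subordinator, whose age structure is described in [21]; Ben Arous & Černý [3] obtained the same kind of limit for Bouchaud's trap model with $d\ge2$; Černý & Wassmer [8] classified the limits for i.i.d. sojourn laws; Kolokoltsov & Veretennikova [17] derived time-fractional Bellman equations for controlled walks. We know of no earlier identification of the limiting stopping problem.

We show that it is governed by the free boundary problem of Alt & Phillips [1]. The reason is the following. In one unit of diffusive time the walk meets about $s^{-\alpha}$ sojourns longer than $s$. A decision maker who gives up at age $s$ loses the gain $w$ from continuing at this rate, and pays about $ks^{1-\alpha}$ for waiting, where $k$ is the net cost rate. The best $s$ is of order $w/k$, and the total loss rate is of order $k^\alpha w^{1-\alpha}$.

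Our results concern the simple random walk with the sojourn laws and costs of Assumption 2.1. (1). If the one-site quantity in Assumption 3.2 converges, the values converge to the unique solution of a semilinear obstacle problem (Theorem 3.6). This covers both arbitrary stopping times and the class used in [9]. (2). For equal sojourn laws with a convergent clock and positive discount rate, the two classes have the same limit for all costs exactly when the limiting clock has no jumps (Theorem 4.2). (3). For the two heavy-tailed models, the limit is an Alt–Phillips equation with explicit coefficient wherever the terminal cost is harmonic and $k>0$. For the continuous-time random walk with a continuous sojourn law, the optimal rule asymptotically gives up at age $\alpha w/k$ where $w,k>0$ (Theorem 4.5). (4). If very short sojourns are rare, then in regions where the terminal cost is convex and $k>0$, the discrete stopping set fills the interior of the limiting one with high probability (Theorem 4.6). We do not treat random environments on $\mathbb Z$, almost sure convergence, or rates.

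Our proof combines the comparison method of [2] with perturbed test functions in the sense of Evans [13]. In a random environment, the effect of one site is limited by its capacity. This mechanism is known from the homogenization of obstacles, see Cioranescu & Murat [10], Dal Maso & Longo [12] and Caffarelli & Mellet [7].

Section 2 sets up the model and its optimality equation. Section 3 proves the general limit theorem. Section 4 identifies the limits and the stopping sets. Section 5 solves an example.

## 2 The optimal stopping model

For $n\ge2$ put $N=n^2$ and $E_n=n^{-1}\mathbb Z^d$. Let $P$ be the transition operator of the simple random walk on $E_n$, and let $A=\frac1{2d}\Delta$. Then $N(Pf-f)-Af\to0$ uniformly for every $f\in C_b^3(\mathbb R^d)$. We write $\|\cdot\|$ for the supremum norm and $C$ for constants independent of $n$.

Each $x\in E_n$ carries a distribution function $F_x=F_x^n$ on $(0,\infty)$. Let $X(t)$ be the right-continuous SMP with kernel $Q(t,y|x)=P(x,y)F_x(t)$ and jump epochs $0=S_0<S_1<\cdots$. The running cost is $c$, the terminal cost is $g$, and the discount rate is $\beta\ge0$.

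**Assumption 2.1.** (a). Either $d\ge1$ and all $F_x^n$ equal one non-random $F^n$ (the *homogeneous case*), or $d\ge2$ and the $F_x^n$, $x\in E_n$, are i.i.d. (the *random case*).

(b). The functions $c,g:\mathbb R^d\to[0,\infty)$ are bounded and uniformly continuous, and $\beta+\inf c>0$.

This assumption is in force throughout. The environment $(F_x)$ is known to the decision maker. We write $\mathbf P,\mathbf E$ for its law and expectation, and $\mathbb E_x$ for expectation in a fixed environment. The walk visits infinitely many sites, and its first sojourns at these sites are i.i.d. after averaging over the environment. Hence $S_j\to\infty$ almost surely.

Let $\mathcal T$ be the class of all stopping times of $X$. Let $\mathcal T^\circ$ be the class of times $S_\sigma$, where $\sigma$ is a stopping time of the sequence $(S_j,X(S_j))$. This is the class of [9].

**Definition 2.2.** For either class, the value function is
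$$V_n(x)=\inf_\tau\mathbb E_x\Big[\int_0^\tau e^{-\beta t}c(X(t))\,dt+e^{-\beta\tau}g(X(\tau))\mathbf 1_{\{\tau<\infty\}}\Big].$$

Clearly $0\le V_n\le g$, and changing $g$ by at most $\varepsilon$ changes $V_n$ by at most $\varepsilon$.

To treat both classes together, set $I=[0,\infty]$ for $\mathcal T$ and $I=\{0,\infty\}$ for $\mathcal T^\circ$. An element of $I$ is the age at which a sojourn is abandoned. Define the net cost rate $k(x)=c(x)-\beta g(x)$, and put
$$m_x(s)=\int_0^se^{-\beta t}(1-F_x(t))\,dt,\qquad p_x(s)=1-\int_{(0,s]}e^{-\beta t}F_x(dt).$$
The function $m_x$ increases from $0$ and $p_x$ decreases from $1$. Integration by parts gives
$$p_x(s)=\beta m_x(s)+e^{-\beta s}(1-F_x(s)),\tag{2.1}$$
where $p_x(\infty)=0$ if $\beta=0$. For real $k,r$, with $k>0$ if $\beta=0$, let
$$H_x(k,r)=\inf_{s\in I}\{k\,m_x(s)+r\,p_x(s)\},\qquad J_x(u)=u+H_x(k(x),g(x)-u).$$
Both $H_x(k,\cdot)$ and $J_x$ are non-decreasing and $1$-Lipschitz. The next lemma is the usual one-jump recursion (cf. [9, 16]).

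**Lemma 2.3.** *The function $V_n$ is measurable in the environment, and*
$$V_n(x)=J_x(PV_n(x)),\qquad x\in E_n.\tag{2.2}$$
*Suppose the infimum in (2.2) is attained at $s_n(x)$ for each $x$, as it is when the $F_x$ are continuous. Then it is optimal to stop when the age of the current sojourn first equals $s_n(X(t))$.*

**Proof.** Let $V^{(j)}$ be the value over stopping times $\tau\le S_j$, so that $V^{(0)}=g$. Nothing is observed before $S_1$. Hence for each $\tau$ there is a constant $s\in I$ with $\tau\wedge S_1=s\wedge S_1$, see [6, Appendix A2]. On $\{S_1\le s\}$, given the first jump, $\tau-S_1$ is a stopping time of the shifted process. Conversely, any $s$ can be followed by nearly optimal stopping times. Therefore, by (2.1),
$$V^{(j+1)}=\inf_{s\in I}\big\{c\,m_x(s)+g\,e^{-\beta s}(1-F_x(s))+(1-p_x(s))PV^{(j)}\big\}=J_x(PV^{(j)}).$$
If $\tau$ has finite expected cost, then $\beta>0$ or $\tau<\infty$ almost surely, so the expected cost of $\tau\wedge S_j$ tends to that of $\tau$. Thus $V^{(j)}\downarrow V_n$, which proves (2.2). Measurability follows because $s$ may be restricted to rational values and $\infty$.

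Finally, iterating (2.2) shows that $V_n$ is at least the expected cost paid by the stated rule before $S_j$. Let $j\to\infty$. $\square$

## 3 The limiting optimality equation

A walk that returns to a site meets the same sojourn law again. In a random environment this must be taken into account before averaging. Let
$$G=\sum_{j\ge1}(1-1/N)^{j-1}P^j.$$
Put $\gamma=\gamma_n=G(0,0)$ in the random case and $\gamma=0$ in the homogeneous case. Define
$$\mu_x(k,r)=\inf_{s\in I}\frac{k\,m_x(s)+r\,p_x(s)}{1+\gamma p_x(s)},\qquad h_n(k,r)=N\,\mathbf E\mu_0(k,r),\qquad\lambda_x=\mu_x(1,1).\tag{3.1}$$

**Lemma 3.1.** *The number $\mu=\mu_x(k,r)$ satisfies*
$$\mu=H_x(k,r-\gamma\mu).\tag{3.2}$$
*For $(k,r)$ in a bounded set with $r\ge0$,*
$$|\mu_x(k,r)|\le C\lambda_x\le\frac C{1+\gamma},\qquad|H_x(k,r)|\le C(1+\gamma)\lambda_x.\tag{3.3}$$

**Proof.** Let $a_s$ be the fraction in (3.1). Then $H_x(k,r-\gamma\mu)-\mu=\inf_s(1+\gamma p_x(s))(a_s-\mu)=0$.

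The function $\mu_x$ is non-decreasing in both variables and positively homogeneous. This gives $\mu_x(k,r)\le C\lambda_x$. It is nonnegative if $k\ge0$. If $k<0$, then $\beta>0$ and
$$\mu_x(k,r)\ge\frac{k\,m_x(\infty)}{1+\gamma p_x(\infty)}=\frac k\beta\,\mu_x(0,1)\ge\frac k\beta\,\lambda_x.$$
The choice $s=0$ gives $\lambda_x\le1/(1+\gamma)$. The same argument with $\gamma=0$ gives $|H_x(k,r)|\le CH_x(1,1)\le C(1+\gamma)\lambda_x$. $\square$

Let $\mathcal C=\mathbb R\times(0,\infty)$ if $\beta>0$, and $\mathcal C=(0,\infty)^2$ if $\beta=0$.

**Assumption 3.2.** The functions $h_n$ converge pointwise on $\mathcal C$ to a finite function $h$ with $h(1,1)>0$.

The $h_n$ are concave, so the convergence is locally uniform. By (3.3) and concavity, the assumption holds along a subsequence whenever $h_n(1,1)$ stays between two positive constants. Up to subsequences, it is therefore only a normalization of time.

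The limit $h$ is concave, positively homogeneous and non-decreasing in both variables. We set $h(k,0)=\lim_{r\downarrow0}h(k,r)$. This is finite and concave in $k$, so the extension is jointly continuous by Dini's theorem.

For $B\ge1$, (2.1) gives $km_x+(g+B)p_x\ge cm_x+p_x$. The right side is at least a positive constant times $m_x+p_x$, because either $\inf c>0$ or $m_x\le p_x/\beta$. Hence there is $\kappa_0>0$ such that
$$h(k(x),g(x)+B)\ge\kappa_0,\qquad x\in\mathbb R^d,\ B\ge1.\tag{3.4}$$

**Definition 3.3.** A *solution of the limiting equation* is a bounded uniformly continuous function $V\le g$ such that, in the sense of distributions,
$$AV+h(k,g-V)\ge0\ \text{ in }\mathbb R^d,\qquad AV+h(k,g-V)=0\ \text{ in }\{V<g\}.\tag{3.5}$$

We need two preparations. The first replaces a solution by smooth functions satisfying strict inequalities.

**Lemma 3.4.** *Suppose that Assumption 3.2 holds. Let $V$ be a solution and let $\varepsilon>0$. There are $f_1,f_2,\tilde g\in C_b^3$ and $\kappa,\delta_1>0$ such that $\tilde g\ge0$, $\|\tilde g-g\|\le\varepsilon$, $\|f_i-V\|\le\varepsilon$ and, with $\tilde k=c-\beta\tilde g$,*
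$$f_1\le\tilde g-\delta_1,\qquad Af_1+h(\tilde k,\tilde g-f_1)\ge2\kappa\quad\text{on }\mathbb R^d,\tag{3.6}$$
$$Af_2+h(\tilde k,(\tilde g-f_2)^+)\le-2\kappa\quad\text{on }\{f_2\le\tilde g+\delta_1\}.\tag{3.7}$$

**Proof.** Write $\hat h(x,v)=h(k(x),(g(x)-v)^+)$. This function is uniformly continuous for bounded $v$, and concave in $v\le g(x)$. Put $B=\|V\|+1$, take a small $t>0$, and set
$$U_1=V-t(V+B),\qquad U_2=V+t(V+B).$$
Then $U_1\le g-t$. By concavity, (3.4) and (3.5), we have $AU_1+\hat h(x,U_1)\ge t\kappa_0$.

If $v'=v+t(v+B)\le g(x)$, then $v=(v'-tB)/(1+t)$, and concavity gives
$$\hat h(x,v')-(1+t)\hat h(x,v)\le-t\kappa_0.$$
By uniform continuity, there is $\delta_0\in(0,t)$ such that the left side is at most $-t\kappa_0/2$ whenever $v'<g(x)+\delta_0$. Since $U_2\ge V+t$, the open set $\{U_2<g+\delta_0\}$ lies in $\{V<g\}$. On this set we therefore have $AU_2+\hat h(x,U_2)\le-t\kappa_0/2$.

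Let $f_1,f_2,\tilde g$ be mollifications of $U_1,U_2,g$. If the mollification radius is small, uniform continuity gives the assertions with $\kappa=t\kappa_0/8$ and $\delta_1=\delta_0/2$. $\square$

The second preparation controls the fluctuations of the environment. It is the place where $d\ge2$ is needed.

**Lemma 3.5.** *In the random case, let $Y_y$, $y\in E_n$, be independent and centered, with $|Y_y|\le C/(1+\gamma)$ and $\mathbf E|Y_y|\le C/N$. Then $(1+\gamma)\sup_x\mathbf E|GY(x)|^4\to0$, uniformly over such families.*

**Proof.** The bound $P^j(x,y)\le Cj^{-d/2}$ gives
$$\|G(x,\cdot)\|_{\ell^q}\le C\sum_{j\ge1}(1-1/N)^{j-1}j^{-\frac d2(1-\frac1q)}.$$
By independence,
$$\mathbf E|GY(x)|^4\le\frac{C\|G(x,\cdot)\|_{\ell^2}^4}{N^2(1+\gamma)^2}+\frac{C\|G(x,\cdot)\|_{\ell^4}^4}{N(1+\gamma)^3}.$$
If $d\ge3$, the two norms are $O(N^{1/4})$ and $O(1)$. The right side is then $O(1/N)$, and $\gamma$ is bounded. If $d=2$, the norms are $O(N^{1/2})$ and $O(N^{1/4})$. The right side is then $O((1+\gamma)^{-2})$, and $\gamma\sim\pi^{-1}\log N\to\infty$. $\square$

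We can now prove the limit theorem.

**Theorem 3.6.** *Suppose that Assumptions 2.1 and 3.2 hold, for $\mathcal T$ or for $\mathcal T^\circ$. Then the limiting equation has a unique solution $V$, and*
$$\lim_{n\to\infty}\ \sup_{x\in E_n}\mathbf E|V_n(x)-V(x)|=0.\tag{3.8}$$

**Proof.** We first show that every solution $V$ satisfies (3.8), which also gives uniqueness. Apply Lemma 3.4 and replace $g$ by $\tilde g$, dropping the tildes. This changes $V_n$ by at most $\varepsilon$. It suffices to prove that
$$\sup_x\mathbf E(f_1-V_n)^+(x)\to0,\qquad\sup_x\mathbf E(V_n-f_2)^+(x)\to0.\tag{3.9}$$

*Step 1: the corrector.* For a small $\delta\in(0,\delta_1/3)$, put
$$\rho_1=g-Pf_1-\delta,\qquad\rho_2=(g-Pf_2)^++\delta,\qquad a_i=N(Pf_i-f_i)+h_n(k,\rho_i).$$
For large $n$ we have $\rho_i\ge\delta$, so $(k,\rho_i)$ stays in a compact subset of $\mathcal C$. By (3.6), (3.7) and the continuity of $h$, we can fix $\delta$ so that, for all large $n$,
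$$a_1\ge\kappa\ \text{ on }E_n,\qquad a_2\le C\ \text{ on }E_n,\qquad a_2\le-\kappa\ \text{ on }\{f_2\le g+\delta\}.\tag{3.10}$$

Fix $i\in\{1,2\}$ and omit this index. Set
$$\mu_x=\mu_x(k(x),\rho(x)),\quad Y_x=\mu_x-\mathbf E\mu_x,\quad\chi=Y+(1-1/N)GY,\quad W=f+\chi.$$
Then $P\chi=GY$, and a direct calculation gives
$$W=PW+\mu-\frac{a+P\chi}N.\tag{3.11}$$
Moreover,
$$P\chi(x)=\gamma\mu_x+\xi_x,\qquad\xi_x=-\gamma\mathbf E\mu_x+\sum_{y\ne x}G(x,y)Y_y,\tag{3.12}$$
and $\xi_x$ is independent of $F_x$. In the homogeneous case $\chi=\xi=0$. In the random case, (3.3) and $\mathbf E\lambda_x\le C/N$ allow us to use Lemma 3.5, with or without the term $Y_x$. Thus in both cases, uniformly in $x$,
$$\mathbf E|\chi(x)|+\mathbf E|P\chi(x)|+(1+\gamma)\mathbf P(|\xi_x|>\delta)\to0.\tag{3.13}$$

*Step 2: a pointwise inequality.* Since $g$ is smooth, $-C/N\le g-Pg\le g-PV_n\le\|g\|$. By (3.3) and the Lipschitz property of $H_x$,
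$$|\mu_x|+|H_x(k,g-PV_n)|\le Z_x:=C\big((1+\gamma)\lambda_x+1/N\big).$$
The variable $Z_x$ depends only on $F_x$, and $\mathbf EZ_x\le C(1+\gamma)/N$.

Let $i=1$ and $D=W-V_n$. If $|\xi_x|\le\delta$, then (3.12) gives $g-PW\ge\rho-\gamma\mu_x$ at $x$. By (3.2), $PW+\mu_x\le J_x(PW)$, and so
$$PW+\mu_x-V_n\le J_x(PW)-J_x(PV_n)\le P(D^+).$$
For any value of $\xi_x$, (2.2) shows that the left side is at most $PD+Z_x$. Hence (3.11) yields
$$D\le P(D^+)-\frac{a_1}N+\frac{|P\chi|}N+Z_x\mathbf 1_{\{|\xi_x|>\delta\}}.$$

Let $i=2$ and $D=V_n-W$. If $|\xi_x|\le\delta$, then $g-PW\le\rho-\gamma\mu_x$, so $PW+\mu_x\ge J_x(PW)$. The same argument gives the last display with $+a_2$ in place of $-a_1$. At a point where $f_2>g+\delta$, the event $D>0$ forces $\chi<-\delta$, because $V_n\le g$.

By (3.10), in both cases we obtain
$$D^++\frac\kappa N\mathbf 1_{\{D>0\}}\le P(D^+)+R,\qquad R(x)=\frac{|P\chi(x)|+C\mathbf 1_{\{|\chi(x)|>\delta\}}}N+Z_x\mathbf 1_{\{|\xi_x|>\delta\}}.\tag{3.14}$$
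Since $Z_x$ and $\xi_x$ are independent, (3.13) gives $N\sup_x\mathbf ER(x)\to0$.

*Step 3: comparison in mean.* With $L=\|f\|+\|g\|+1$, we have $D^+\le L\mathbf 1_{\{D>0\}}+|\chi|$. Let $\theta=\sup_x\mathbf ED^+(x)$, which is finite. Taking expectations and then suprema in (3.14) gives
$$\Big(1+\frac\kappa{NL}\Big)\theta\le\theta+\sup_x\mathbf ER(x)+\frac\kappa{NL}\sup_x\mathbf E|\chi(x)|.$$
Therefore $\theta\to0$, and (3.9) follows.

*Step 4: existence.* Suppose first that $g\in C_b^3$. On the ball of radius $j$, with zero boundary values, consider
$$Aw_j=Ag+h(k,w_j^+)-j\,w_j^-.$$
By (3.4), $g+1$ is a supersolution. The constant $-C_0/j$ is a subsolution, where $C_0=\|Ag\|+\|h(k,0)\|$. The method of sub- and supersolutions gives a solution between the two.

Both $w_j$ and $Aw_j$ are bounded uniformly in $j$. By interior estimates [15], a subsequence converges locally uniformly to a bounded Lipschitz function $w\ge0$. It satisfies $Aw\le Ag+h(k,w)$, with equality in $\{w>0\}$. Thus $V=g-w$ is a solution.

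For general $g$, take nonnegative $g_j\in C_b^3$ converging uniformly to $g$. By (3.8), the solutions for $g_j$ and $g_l$ differ by at most $\|g_j-g_l\|$. Their uniform limit satisfies (3.5). $\square$

## 4 The Alt–Phillips equation and optimal stopping sets

It remains to compute $h$. We begin with the homogeneous case and suppose that
$$N\int_0^s(1-F^n(t))\,dt\to b+\int_0^s\nu(t)\,dt<\infty,\qquad s>0.\tag{4.1}$$
Here $b\ge0$, the function $\nu$ is non-increasing and right-continuous, $\nu(\infty)=0$, and $(b,\nu)\ne(0,0)$. This is the classical condition for the clock $S_{\lfloor Nt\rfloor}$ to converge to a subordinator with drift $b$ and Lévy tail $\nu$, see [14]. Put
$$M(s)=b+\int_0^se^{-\beta t}\nu(t)\,dt,\qquad\Phi(s)=(k+\beta r)M(s)+re^{-\beta s}\nu(s),$$
and define $\Phi(0)$ and $\Phi(\infty)$ as limits.

**Lemma 4.1.** *Suppose that (4.1) holds.*

*(a). For $\mathcal T$, Assumption 3.2 holds, with $h(k,r)=\inf_s\Phi(s)$ if $k>0$ and $h(k,r)=(k+\beta r)M(\infty)$ if $k\le0$. If $(k_n,r_n)\to(k,r)\in(0,\infty)^2$ and $s_n$ minimizes $k_nm+r_np$, then every limit point of $s_n$ in $[0,\infty]$ minimizes $\Phi$.*

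*(b). For $\mathcal T^\circ$ and $\beta>0$, Assumption 3.2 holds with $h^\circ(k,r)=(k+\beta r)M(\infty)$.*

**Proof.** Condition (4.1) gives $Nm(s)\to M(s)$ for $0<s<\infty$, and also for $s=\infty$ if $\beta>0$. By monotonicity, it gives $N(1-F^n(s))\to\nu(s)$ at continuity points of $\nu$. Part (b) follows, since $h_n=\min\{Nr,(k+\beta r)Nm(\infty)\}$. In (a) with $k\le0$, the infimum is attained at $s=\infty$.

Let $k>0$ and $\Phi_n=N(k_nm+r_np)$. By (2.1), $\Phi_n\to\Phi$ at continuity points of $\nu$, so $\limsup_n\inf\Phi_n\le\inf\Phi$. It is enough to show that $\liminf\Phi_n(s_n)\ge\Phi(s)$ whenever $s_n\to s$. For $0<s\le\infty$ this follows from (2.1), monotonicity and right-continuity. For $s=0$, take a small $\varepsilon>0$. If $s_n\le\varepsilon$, then $m(\varepsilon)-m(s_n)\le\varepsilon(1-F^n(s_n))$, so
$$\Phi_n(s_n)\ge(k_n+\beta r_n)Nm(\varepsilon)+\big(r_ne^{-\beta\varepsilon}-(k_n+\beta r_n)\varepsilon\big)N(1-F^n(\varepsilon)).$$
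Let $n\to\infty$ and then $\varepsilon\to0$. Finally, $\inf\Phi>0$ because $(b,\nu)\ne(0,0)$. $\square$

The function $h^\circ$ is linear. Under (4.1), discounted stopping at jump epochs thus always leads to the classical obstacle problem. The next theorem says when this restriction is harmless.

**Theorem 4.2.** *Consider the homogeneous case with $\beta>0$ and (4.1). The limiting values for $\mathcal T$ and $\mathcal T^\circ$ agree for all costs satisfying Assumption 2.1(b) if and only if $\nu\equiv0$.*

**Proof.** If $\nu\equiv0$, then $h=h^\circ$. Otherwise $h(1,0)=b<M(\infty)=h^\circ(1,0)$. Take $g(x)=2dM(\infty)(1+\cos x_1)$ and $c=\beta g+1$, so that $k=1$. Then $Ag+h^\circ(1,0)\ge0$, and the limit for $\mathcal T^\circ$ is $g$. But $Ag(0)+h(1,0)<0$, so $g$ does not solve the limiting equation for $\mathcal T$. $\square$

**Remark 4.3.** For $\beta=0$, every positive, non-decreasing, concave function on $(0,\infty)$ occurs as $h(1,\cdot)$. By a diagonal argument it suffices to obtain $\min_{0\le j\le l}(a_j+\nu_jr)$, where $0\le a_0<\dots<a_l$ and $\nu_0>\dots>\nu_l=0$. Take $b=a_0$. Let $\nu$ equal $\nu_0,\dots,\nu_{l-1}$ on consecutive intervals of lengths $(a_{j+1}-a_j)/\nu_j$, and $0$ afterwards.

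If $F^n$ is a rescaling of one fixed law, then (4.1) can hold in only two ways [4, 14]. Either the truncated mean is slowly varying and $\nu\equiv0$, or the tail is regularly varying with index $-\alpha\in(-1,0)$. We turn to the second possibility and its counterpart in a random environment.

**Definition 4.4.** Let $0<\alpha<1$.

*Model I (continuous-time random walk).* Here $d\ge1$ and $F^n(t)=F(t_nt)$, where $1-F$ is regularly varying with index $-\alpha$ and $N(1-F(t_n))\to1$.

*Model II (Bouchaud's trap model).* Here $d\ge2$ and $F_x^n$ is exponential with mean $\eta_{nx}/t_n$. The $\eta_y>0$, $y\in\mathbb Z^d$, are i.i.d., their tail is regularly varying with index $-\alpha$, and
$$\frac N{1+\gamma_n}\,\mathbf P\big((1+\gamma_n)\eta_0>t_n\big)\to\frac1{\Gamma(1+\alpha)}.$$

In both models $t_n$ is regularly varying with index $2/\alpha$, since $1+\gamma_n$ is slowly varying. From now on we use the class $\mathcal T$ and write $w=g-V$ for the gain from continuing.

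**Theorem 4.5.** *In Models I and II, Assumption 3.2 holds, and hence so does (3.8). Moreover, the following statements are true.*

*(a). For $k>0$ and $r\ge0$, we have $h(k,r)=\Psi(\beta r/k)\,k^\alpha r^{1-\alpha}$, where*
$$\Psi_{\rm I}(z)=(1+z)\int_0^\alpha e^{-zu}u^{-\alpha}du+\alpha^{-\alpha}e^{-\alpha z},\qquad\Psi_{\rm II}(z)=\int_0^\infty\min\Big\{1,\frac{(1+z)u}{1+zu}\Big\}\frac{\alpha u^{-\alpha-1}}{\Gamma(1+\alpha)}\,du.$$
*In particular, $\Psi_{\rm I}(0)=\alpha^{-\alpha}/(1-\alpha)$ and $\Psi_{\rm II}(0)=1/((1-\alpha)\Gamma(1+\alpha))$.*

*(b). Let $O$ be an open set on which $g$ is harmonic and $k>0$. Then*
$$\frac1{2d}\Delta w=\Psi(\beta w/k)\,k^\alpha\,w^{1-\alpha}\quad\text{in }O.\tag{4.2}$$
*For each $x_0\in O\cap\partial\{w>0\}$ and all small $R$,*
$$C^{-1}R^{2/\alpha}\le\sup_{B_R(x_0)}w\le CR^{2/\alpha}.$$

*(c). In Model I with $F$ continuous, let $x_n\in E_n$ tend to a point $x$ with $k(x)>0$ and $w(x)>0$. Then the optimal ages of Lemma 2.3 satisfy $s_n(x_n)\to\alpha w(x)/k(x)$.*

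**Proof.** (a). In Model I, Karamata's theorem [4] gives (4.1) with $b=0$ and $\nu(s)=s^{-\alpha}$. Then
$$\Phi'(s)=e^{-\beta s}s^{-\alpha}(k-\alpha r/s),$$
so the unique minimizer is $s=\alpha r/k$. Substituting this value gives $\Psi_{\rm I}$.

In Model II, the point $(m_x(s),p_x(s))$ moves along a line segment as $s$ varies. The infimum in (3.1) is therefore attained at $s=0$ or $s=\infty$. With $v=(1+\gamma)\eta_{nx}/t_n$, we find
$$\mu_x(k,r)=\frac{\varphi(v)}{1+\gamma},\qquad\varphi(v)=\min\Big\{r,\frac{(k+\beta r)v}{1+\beta v}\Big\}.$$
For $(k,r)\in\mathcal C$, the function $\varphi$ is bounded, continuous and $O(v)$ at zero. By regular variation, with Karamata's theorem controlling small $v$,
$$h_n(k,r)\to\frac1{\Gamma(1+\alpha)}\int_0^\infty\varphi(v)\,\alpha v^{-\alpha-1}dv.$$
For $k>0$, substitute $v=ru/k$.

(b). By (3.5), $Aw\le h(k,w)$ in $O$, with equality where $w>0$. A continuous nonnegative function that is subharmonic where it is positive is subharmonic. Hence $0\le Aw\le h(k,w)$ in $O$. Since $h(k,0)=0$, this proves (4.2).

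The growth bounds follow by the usual scaling arguments (cf. [1]). Near $x_0$, the coefficient of $w^{1-\alpha}$ lies between two positive constants. Put $\omega(R)=R^{-2/\alpha}\sup_{B_R(x_0)}w$. Since $w(x_0)=0$, the inhomogeneous Harnack inequality [15] gives
$$\sup_{B_{R/2}(x_0)}w\le CR^2\sup_{B_R(x_0)}w^{1-\alpha}.$$
Thus $\omega(R/2)\le C\omega(R)^{1-\alpha}$, and $\omega$ is bounded.

For the lower bound, take $z$ near $x_0$ with $w(z)>0$. For a small fixed $\varepsilon$, the function $v=\varepsilon|x-z|^{2/\alpha}$ satisfies $Av=C\varepsilon^\alpha v^{1-\alpha}$, so $w-v$ is subharmonic where it is positive. As $w(z)>v(z)$, we have $w>\varepsilon R^{2/\alpha}$ somewhere on $\partial B_R(z)$. Let $z\to x_0$.

(c). By Theorem 3.6, $r_n=g(x_n)-PV_n(x_n)\to w(x)$. Apply Lemma 4.1(a). $\square$

For $\beta=0$ and constant $c$, equation (4.2) is exactly the Euler–Lagrange equation of the Alt–Phillips functional $\int(|\nabla w|^2+Cw^{2-\alpha})$. Strict log-convexity of $\Gamma$ gives $\Gamma(1+\alpha)>\alpha^\alpha$, so the two models have different coefficients.

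Convergence of values does not by itself show that stopping is exactly optimal anywhere. We prove this by applying Theorem 3.6 on a sequence of smaller scales. Let $S_n^*=\{x\in E_n:V_n(x)=g(x)\}$ be the set where it is optimal to stop on arrival.

**Theorem 4.6.** *Consider Model I with $F(t)\le Ct$ for all $t$, or Model II with $\eta_0$ bounded below by a positive constant.*

*(a). If $x_n\in E_n$ tends to a point $x$ with $w(x)>0$, then $\mathbf P(x_n\in S_n^*)\to0$.*

*(b). Let $O$ be an open set on which $w=0$ and $k>0$. Suppose that $Pg\ge g$ on $O\cap E_n$ for all large $n$. Then, for every compact $K\subset O$,*
$$\mathbf P(K\cap E_n\subset S_n^*)\to1.$$

**Proof.** Part (a) follows from (3.8). For (b), let $K_a$ be the closed $a$-neighbourhood of $K$ in the maximum norm. Choose $\rho>0$ with $K_{7\rho}\subset O$, and let $k_0=\min_{K_{7\rho}}k$.

We return to the lattice $\mathbb Z^d$ and the unscaled sojourn laws, which we denote by $F_y$. Write $\Lambda(y,R)=\{z\in\mathbb Z^d:|z-y|_\infty\le R\}$. Put
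$$u(y)=t_n\,(g-V_n)(y/n),\qquad\psi_y(a)=\sup_{s\ge0}\Big\{aF_y(s)-k_0\int_0^s(1-F_y(t))\,dt\Big\}.$$

*Step 1: elementary inequalities.* Equation (2.2) reads
$$g-V_n=\sup_s\{(1-p_x(s))(g-PV_n)-km_x(s)\}.$$
In $O$ we have $g-PV_n\le P(g-V_n)$. Also, $(1-p_x(s),m_x(s))$ is the mean of the corresponding undiscounted pair at age $s\wedge T$, where $T$ is exponential with rate $\beta$. Finally, $F_y(t)\le Ct$ implies $\int_0^s(1-F_y)\ge F_y(s)/(4C)$. Hence, for a constant $c_1>0$,
$$0\le u\le\psi_y(Pu)\le(Pu-c_1)^+\quad\text{on }nK_{7\rho}\cap\mathbb Z^d.\tag{4.3}$$
In particular, $u$ is subharmonic there. From the centre of a discrete ball of radius $R$, each boundary point has harmonic measure $O(R^{1-d})$ [19, Lemma 1.7.4]. Averaging over radii gives, for cubes in this region,
$$u(y)\le C_dR^{-d}\sum_{z\in\Lambda(y,R)}u(z).\tag{4.4}$$

We shall also use the following comparison. Suppose that $v\le\psi_y(Pv)$ and $v'\ge\psi_y(Pv')$ in the interior of a cube, and $v\le v'$ on its boundary. Since $\psi_y$ is non-decreasing and $1$-Lipschitz, $(v-v')^+$ is subharmonic, so $v\le v'$ in the cube.

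*Step 2: decay on one scale.* For $\varepsilon>0$ and an integer $\ell\ge2$, solve $v(z)=\psi_z(Pv(z))$ in the interior of $\Lambda(y,\ell)$, with $v=\varepsilon t_\ell$ on the boundary. The solution is the decreasing limit of the iterates started from the constant $\varepsilon t_\ell$. Set
$$\zeta_\ell(y)=v(y)/(\varepsilon t_\ell)\in[0,1].$$
This field is stationary, and $\zeta_\ell(y)$ depends only on the environment in $\Lambda(y,\ell)$. We claim that $\varepsilon$ can be fixed so that
$$\mathbf E\zeta_\ell(0)\to0\qquad(\ell\to\infty).\tag{4.5}$$

Consider the stopping problem on $E_\ell$ with no discount and running cost $k_0/\varepsilon$. Let its terminal cost $g'$ be continuous, with values in $[0,1]$, equal to $1$ on $B_{1/2}$ and to $0$ outside $B_1$. Call its value $V'_\ell$. By (2.2) and $g'\le1$, the function $v'(z)=\varepsilon t_\ell(1-V'_\ell(z/\ell))$ satisfies $v'\ge\psi_z(Pv')$. It equals $\varepsilon t_\ell$ on the boundary of $\Lambda(0,\ell)$. Thus $\zeta_\ell(0)\le1-V'_\ell(0)$.

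By Theorem 4.5, the right side tends in mean to $w'(0)$, where $0\le w'\le1$ and
$$Aw'=\Psi(0)(k_0/\varepsilon)^\alpha(w')^{1-\alpha}\quad\text{in }B_{1/2}.$$
For small $\varepsilon$, the function $(2|x|)^{2/\alpha}$ is a supersolution with boundary value $1$. Hence $w'(0)=0$, which proves (4.5).

*Step 3: iteration over scales.* Fix $\delta>0$ with $2\cdot3^dC_d\delta<8^{-2/\alpha}$. By (4.5) and regular variation, there is $\ell_*\ge64$ such that
$$\mathbf E\zeta_\ell(0)\le\delta,\qquad2\cdot3^dC_d\,\delta\,t_\ell\le t_{\ell/8}$$
for every power $\ell\ge\ell_*$ of $8$.

Let $0<\sigma<\rho/2$. Let $\ell_0$ be the largest power of $8$ not exceeding $\sigma n$, and $R_0$ the largest power of $2$ not exceeding $\rho n$. Set $\ell_j=8^{-j}\ell_0$ and $R_j=2^{-j}R_0$, so that $\ell_j\le R_j$. Let $j_*$ be the first index with $\ell_j<\ell_*$. Let $\Omega_j$ consist of the lattice points within distance $\rho n+4R_j$ of $nK$, in the maximum norm.

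For each $j<j_*$, partition $\mathbb Z^d$ into boxes of side $R_j$. Call a box bad if the average of $\zeta_{\ell_j}$ over it exceeds $2\delta$. By finite-range dependence and Chebyshev's inequality, a box is bad with probability at most $C(\ell_j/R_j)^d$. The probability that some bad box meets $\Omega_0$ is therefore at most
$$C\sum_{j\ge0}\big(n\ell_j/R_j^2\big)^d\le C\sigma^d,$$
with $C$ independent of $\sigma$.

Suppose that no bad box meets $\Omega_0$, and that $u\le\varepsilon t_{\ell_j}$ on $\Omega_j$ for some $j<j_*$. For $y\in\Omega_{j+1}$ and $z\in\Lambda(y,R_j)$, we have $\Lambda(z,\ell_j)\subset\Omega_j$. Comparison gives $u(z)\le\varepsilon t_{\ell_j}\zeta_{\ell_j}(z)$. The cube $\Lambda(y,R_j)$ meets at most $3^d$ boxes, so (4.4) gives
$$u(y)\le2\cdot3^dC_d\,\delta\,\varepsilon t_{\ell_j}\le\varepsilon t_{\ell_{j+1}}.$$

To start this induction, note that $w=0$ on $O$. By (4.4) with $R=R_0$ and (3.8), $\mathbf E\max_{\Omega_0}u/t_n\to0$. The ratio $t_{\ell_0}/t_n$ stays bounded away from zero. Hence $u\le\varepsilon t_{\ell_0}$ on $\Omega_0$ with probability tending to one.

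We conclude that, with probability at least $1-C\sigma^d-o(1)$,
$$u\le C_*:=\varepsilon\max_{\ell\le\ell_*}t_\ell\quad\text{within distance }\rho n\text{ of }nK.$$

*Step 4: exact vanishing.* On this event, fix a lattice point $y\in nK$ and an integer $L$, independent of $n$, with $c_1L^2\ge C_*$. The function $v(z)=c_1|z-y|^2$ satisfies $v=(Pv-c_1)^+$. For large $n$ it dominates $u$ on the boundary of $\Lambda(y,L)$. By (4.3) and the comparison argument of Step 1, $u(y)\le v(y)=0$. Let $n\to\infty$ and then $\sigma\to0$. $\square$

## 5 An application to a monitored system

We finish with a problem in which the value, the stopping set and the stopping rule can all be computed.

**Example 5.1.** A faulty machine is described by two indicators $x=(x_1,x_2)$, which move as a simple random walk. The sign of $x_1$ points to one of two possible faults. Repair costs $g(x)=(1-|x_1|)^+$, so it is most expensive when the diagnosis is ambiguous. Monitoring costs $c=9/4$ per unit time. We take $\beta=0$ and $\alpha=1/2$.

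By Theorem 4.5, $h(c,w)=\frac32\Psi(0)\sqrt w$. For $0<\ell<1$, let
$$w(x)=\frac\ell4\Big(1-\frac{|x_1|}\ell\Big)_+^4.$$
Then $V=g-w$ is $C^1$ across $x_1=0$, and its kinks at $|x_1|=1$ are convex. For $x_1\ne0$, the equation $\frac14\Delta w=\frac32\Psi(0)\sqrt w$ holds exactly when $\ell^3=\Psi(0)^{-2}$. With this choice $V$ satisfies (3.5), so it is the limiting value.

In Model I, $\Psi(0)=2\sqrt2$. Hence $\ell=1/2$ and $V(0)=7/8$. Take, for instance, $1-F(t)=(1+t)^{-1/2}$. By Theorem 4.6, immediate repair is optimal throughout any compact subset of $\{|x_1|>1/2\}$ once $n$ is large. By Theorem 4.5(c), at a state with $|x_1|<1/2$ the limiting rule is to repair after the indicators have been unchanged for a time
$$\frac{w(x)}{2c}=\frac49\Big(\frac12-|x_1|\Big)^4.$$
If repair is allowed only at jump epochs, then waiting through one sojourn has infinite expected cost. The value at the origin is then $1$ for every $n$.

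In Model II, $\Psi(0)=4/\sqrt\pi$. Hence $\ell=(\pi/16)^{1/3}\approx0.581$ and $V(0)=1-\ell/4\approx0.855$.

## References

[1] H. W. Alt, D. Phillips. A free boundary problem for semilinear elliptic equations. *J. Reine Angew. Math.* 368 (1986), 63–107.

[2] G. Barles, P. E. Souganidis. Convergence of approximation schemes for fully nonlinear second order equations. *Asymptotic Anal.* 4 (1991), 271–283.

[3] G. Ben Arous, J. Černý. Scaling limit for trap models on $\mathbb Z^d$. *Ann. Probab.* 35 (2007), 2356–2384.

[4] N. H. Bingham, C. M. Goldie, J. L. Teugels. *Regular Variation.* Cambridge University Press, 1987.

[5] F. A. Boshuizen, J. M. Gouweleeuw. General optimal stopping theorems for semi-Markov processes. *Adv. Appl. Probab.* 25 (1993), 825–846.

[6] P. Brémaud. *Point Processes and Queues.* Springer, 1981.

[7] L. A. Caffarelli, A. Mellet. Random homogenization of an obstacle problem. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 26 (2009), 375–395.

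[8] J. Černý, T. Wassmer. Randomly trapped random walks on $\mathbb Z^d$. *Stochastic Process. Appl.* 125 (2015), 1032–1057.

[9] F. Chen, X. Guo, Z.-W. Liao. Optimal stopping time on discounted semi-Markov processes. *Front. Math. China* 16 (2021), 303–324.

[10] D. Cioranescu, F. Murat. A strange term coming from nowhere. In *Topics in the Mathematical Modelling of Composite Materials*, Birkhäuser, 1997, 45–93.

[11] F. Coquet, S. Toldo. Convergence of values in optimal stopping and convergence of optimal stopping times. *Electron. J. Probab.* 12 (2007), 207–228.

[12] G. Dal Maso, P. Longo. $\Gamma$-limits of obstacles. *Ann. Mat. Pura Appl.* 128 (1981), 1–50.

[13] L. C. Evans. The perturbed test function method for viscosity solutions of nonlinear PDE. *Proc. Roy. Soc. Edinburgh Sect. A* 111 (1989), 359–375.

[14] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.

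[15] D. Gilbarg, N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*, 2nd ed. Springer, 1983.

[16] U. S. Gugerli. Optimal stopping of a piecewise-deterministic Markov process. *Stochastics* 19 (1986), 221–236.

[17] V. N. Kolokoltsov, M. A. Veretennikova. A fractional Hamilton Jacobi Bellman equation for scaled limits of controlled continuous time random walks. *Commun. Appl. Ind. Math.* 6 (2014).

[18] D. Lamberton, G. Pagès. Sur l'approximation des réduites. *Ann. Inst. H. Poincaré Probab. Statist.* 26 (1990), 331–355.

[19] G. F. Lawler. *Intersections of Random Walks.* Birkhäuser, 1991.

[20] M. M. Meerschaert, H.-P. Scheffler. Limit theorems for continuous-time random walks with infinite mean waiting times. *J. Appl. Probab.* 41 (2004), 623–638.

[21] M. M. Meerschaert, P. Straka. Semi-Markov approach to continuous time random walk limit processes. *Ann. Probab.* 42 (2014), 1699–1723.

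[22] G. Peskir, A. Shiryaev. *Optimal Stopping and Free-Boundary Problems.* Birkhäuser, 2006.
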